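# Exact relaxation ranges for the theorem of alternatives and for the perturbation resilience of String-Averaging projection methods in the inconsistent case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barshad and Censor recently proved a theorem of alternatives for the superiorized General Dynamic String-Averaging (GDSA) method. For strings of $M$ metric projections, both their theorem and the convergence theory behind it assume relaxation parameters below $1+1/M$. We determine how far this bound can be raised when $M\ge2$ and the input operators are metric projections or, more generally, proximal mappings, possibly without a common fixed point. For the theorem of alternatives it cannot be raised: for each $\lambda\in(1+1/M,2)$ we construct an example in $\ell^2$ where superiorization fails although the distance between the two runs grows at every iteration. An explicit correction term restores the theorem. Convergence can also fail above $1+1/M$ if the strings vary. However, if the strings, the weights and $\lambda$ are fixed, and the output operator has a fixed point, then weak convergence under summable perturbations is guaranteed exactly for $0<\lambda<2/(1+\cos^{M+1}\frac{\pi}{M+1})$. For a single string with $M\ge25$, the exact bound is $2/(1+\cos^{M}\frac{\pi}{M})$.

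## 1 Introduction

The Superiorization Methodology (SM) perturbs a feasibility-seeking algorithm by summable steps that are meant to lower an objective function $\phi$. Its guarantee question asks when the limit $y$ of the perturbed sequence $\{y^k\}$ satisfies $\phi(y)\le\phi(x)$, where $x$ is the limit of the unperturbed sequence $\{x^k\}$.

Barshad and Censor [1] studied this question for their GDSA method [2], which descends from the string-averaging scheme of [4]. Following an earlier dichotomy of Censor and Zaslavski [5], they showed for strongly convergent runs that $\phi(y)>\phi(x)$ forces $\|y^k-x^k\|$ to decrease strictly from some index on. From this they obtained two sufficient conditions for $\phi(y)\le\phi(x)$. For strings of $M$ projections, these results and the convergence theorem of [2] require relaxation parameters in $[\varepsilon,1+1/M-\varepsilon]$. This range comes from the averagedness constant of a composition (see Combettes and Yamada [6]), and it makes every iteration nonexpansive.

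In this paper we ask which conclusions survive above $1+1/M$. Put
$$\Lambda_M:=\frac{2}{1+\cos^{M+1}\frac{\pi}{M+1}}=1+\frac{\pi^2}{4M}+O(M^{-2}).$$
For instance, $\Lambda_2=16/9$ and $\Lambda_3=8/5$, against the earlier bounds $3/2$ and $4/3$. For $M\ge2$ and proximal input operators we prove the following. All the counterexamples use metric projections onto sets with empty intersection.

- The theorem of alternatives and the first sufficient condition of [1] fail for every $\lambda\in(1+1/M,2)$, even for one fixed string (Theorem 3.3). For strongly convergent runs with parameters in $[\varepsilon,2]$, a corrected theorem holds, and the second sufficient condition remains valid (Theorem 3.1 and Corollary 3.2).
- With varying strings, the iterates can be unbounded for every $\lambda>1+1/M$ (Example 4.5).
- For a fixed string-averaging operator with a fixed point and a constant $\lambda>0$, both algorithms are guaranteed to converge weakly exactly when $\lambda<\Lambda_M$. For a single string with $M\ge25$, the exact condition is $\lambda<\Lambda_{M-1}$ (Theorem 4.4 and Example 4.5).

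The last result is the hardest, because above $1+1/M$ the iteration need be neither nonexpansive nor Fejér monotone. It does not cover varying relaxation parameters. For a single string with $2\le M\le24$, we only locate the threshold in $[\Lambda_M,\Lambda_{M-1}]$.

Enlarged parameter ranges are known for related two-operator methods. Condat et al. [7] relax the forward-backward method up to $2$ when the smooth term is quadratic. Nilsson et al. [11] enlarge the range of Douglas–Rachford splitting and of generalized alternating projections for convex problems. The number $-\cos^{M+1}\frac{\pi}{M+1}$ is known from the linear theory: it is the least real part in the numerical ranges of products of $M$ orthogonal projections, whose union was determined by Swartworth et al. [12]. We show that it also governs arbitrary closed convex sets.

Our proof uses the multipliers of Zames and Falb [14] and Willems and Brockett [13], a continuation argument in the manner of Megretski and Rantzer [10], and a discrete Wirtinger inequality of the type in [8]. Lessard et al. [9] brought such control-theoretic tools to optimization. The new ingredient is an explicit family of multipliers that is exact for every string length.

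Section 2 contains the setting and the background. Section 3 treats the theorem of alternatives, and Section 4 treats convergence and perturbation resilience.

## 2 Preliminaries

Let $\mathcal H$ be a real Hilbert space and let $M\ge2$ be an integer. We use the following notations:

- $T_\lambda:=(1-\lambda)Id+\lambda T$ is the $\lambda$-relaxation of $T$, and $\mathrm{Fix}\,T$ is the set of fixed points of $T$.
- $P_C$ is the metric projection onto a nonempty, closed and convex set $C$.
- $\kappa(\lambda):=1-\frac{M+1}{M\lambda}$. This number is positive exactly when $\lambda>1+1/M$.

**Definition 2.1.** An operator $U$ is a *proximal mapping* if, for some proper, lower semicontinuous and convex $f$, we have $z=U(u)$ if and only if $u-z\in\partial f(z)$.

Metric projections, including $Id$, are proximal mappings. Every proximal mapping $U$ is firmly nonexpansive, so $U$ and $Id-U$ are nonexpansive [3].

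**Definition 2.2.** A *string-averaging operator of length $M$* is an operator
$$T=\sum_{t\in\Omega}\omega(t)\,U_{t,M}\cdots U_{t,1},$$
where $\Omega$ is finite, the weights $\omega(t)>0$ sum to $1$, and the input operators $U_{t,j}$ are proximal mappings. It is a *single string* if $|\Omega|=1$.

Shorter strings are included by inserting $Id$. Adding the firm nonexpansiveness inequalities along each string, and using the convexity of $\|\cdot\|^2$, gives
$$\|Tu-Tv\|^2+M^{-1}\|(u-Tu)-(v-Tv)\|^2\le\|u-v\|^2.$$
Equivalently, for each $\lambda>0$,
$$\|T_\lambda u-T_\lambda v\|^2\le\|u-v\|^2+\kappa(\lambda)\|(T_\lambda u-T_\lambda v)-(u-v)\|^2.\tag{2.1}$$

Let $\{T_k\}$ be string-averaging operators of length $M$, let $\lambda_k>0$, and let $\phi:\mathcal H\to\mathbb R$ be convex and continuous.

**Algorithm 2.3** (GDSA [2]). Given $x^0$, set $x^{k+1}:=(T_k)_{\lambda_k}(x^k)$.

**Algorithm 2.4** (Superiorized GDSA [2]). Let $\beta_{k,n}>0$, $1\le n\le\ell_k$, be such that the numbers $\beta_k:=\sum_n\beta_{k,n}$ are summable. Given $y^0$, set
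$$y^{k,0}:=y^k,\qquad y^{k,n}:=y^{k,n-1}+\beta_{k,n}v^{k,n},\qquad y^{k+1}:=(T_k)_{\lambda_k}(y^{k,\ell_k}).$$
Here $v^{k,n}:=0$ if $0\in\partial\phi(y^{k,n-1})$. Otherwise $v^{k,n}:=-s/\|s\|$ for some $s\in\partial\phi(y^{k,n-1})$.

We write $h^k:=y^k-x^k$. In our setting, the results of [1] read as follows.

**Theorem 2.5** ([1, Theorem 3.2 and Corollaries 3.3 and 3.4]). *Let $\lambda_k\in[\varepsilon,1+1/M-\varepsilon]$ with $\varepsilon>0$, let $x^0=y^0$, and let the two sequences converge strongly to common fixed points $x$ and $y$ of the $T_k$. If $\phi(y)>\phi(x)$, then $\|h^{k+1}\|<\|h^k\|$ for all large $k$. Hence $\phi(y)\le\phi(x)$ if one of the following holds for infinitely many $k$:*
$$\|h^{k+1}\|\ge\|h^k\|,\tag{2.2}$$
$$\langle y^k-x^{k+1},y^k-y^{k+1}\rangle\le\langle y^k-x^k,x^k-x^{k+1}\rangle.\tag{2.3}$$

Our counterexamples are built from one planar computation.

**Example 2.6.** Identify $\mathbb R^2$ with $\mathbb C$ and put $L(\varphi):=\mathbb Re^{i\varphi}$. Projecting the point $1$ successively onto $L(\vartheta),\dots,L(j\vartheta)$ yields $\cos^j\vartheta\,e^{ij\vartheta}$. So the $\lambda$-relaxation of $P_{L(M\vartheta)}\cdots P_{L(\vartheta)}$ maps $1$ to
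$$\zeta(\vartheta):=1-\lambda+\lambda\cos^M\vartheta\,e^{iM\vartheta}=1+i\lambda M\vartheta-\tfrac12\lambda M(M+1)\vartheta^2+O(\vartheta^3).$$
Therefore
$$\lim_{\vartheta\to0}\frac{|\zeta(\vartheta)|^2-1}{|\zeta(\vartheta)-1|^2}=\kappa(\lambda).\tag{2.4}$$

**Remark 2.7.** Every example with projections can be made inconsistent. Replace the set $C$ in position $j$ of each string by $C\times\{j-M\}\subset\mathcal H\times\mathbb R$, and let $\phi$ ignore the new coordinate. Sets in different positions become disjoint, while both algorithms run in $\mathcal H\times\{0\}$ exactly as before.

For $x\in\ell^2(\mathbb Z,\mathcal H)$ we put $\hat x(\theta):=\sum_kx^ke^{-ik\theta}$. This function takes values in the complexification of $\mathcal H$, whose inner product is linear in the first argument. The symbol $\int$ without limits denotes the mean over $[0,2\pi]$, and $m[l]:=\int m(\theta)e^{-il\theta}$.

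**Definition 2.8.** A *multiplier* is a continuous $2\pi$-periodic function $m$ with real Fourier coefficients such that $m(0)\ge0$ and $m[l]\le0$ for all $l\ne0$.

By Fejér's theorem at $\theta=0$, the coefficients of a multiplier are summable. Thus
$$m(\theta)=m(0)+\sum_{l\ne0}|m[l]|\,(1-e^{il\theta}).\tag{2.5}$$

**Lemma 2.9** (cf. [13, 14]). *Let $U$ be a proximal mapping with $U(0)=0$, and let $u\in\ell^2(\mathbb Z,\mathcal H)$. Put $z^k:=U(u^k)$ and $g^k:=u^k-z^k$. Then $\int\mathrm{Re}\,(m\langle\hat g,\hat z\rangle)\ge0$ for every multiplier $m$.*

**Proof.** Since $0\in\partial f(0)$, we may assume that $f\ge f(0)=0$. Then $0\le f(z^k)\le\langle g^k,z^k\rangle$, so $\sum_kf(z^k)<\infty$. Summing $\langle g^k,z^k-z^{k-l}\rangle\ge f(z^k)-f(z^{k-l})$ gives $\sum_k\langle g^k,z^k-z^{k-l}\rangle\ge0$ for each $l$. Now apply (2.5) and Parseval's identity. ∎

## 3 The range of validity of the theorem of alternatives

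We begin with a version of Theorem 2.5 that does not need nonexpansiveness. The treatment of the perturbations follows [1, Lemma 3.1].

**Theorem 3.1.** *Let $\lambda_k\in[\varepsilon,2]$ with $\varepsilon>0$, and let the sequences generated by Algorithms 2.3 and 2.4 converge strongly to $x$ and $y$. Then either*

*(i) $\phi(y)\le\phi(x)$, or*

*(ii) $\phi(y)>\phi(x)$, and there is $r>0$ such that, for all large $k$,*
$$\|h^{k+1}\|^2\le\|h^k\|^2+\kappa(\lambda_k)\|h^{k+1}-h^k\|^2-r\beta_k.\tag{3.1}$$

**Proof.** Let $\phi(y)>\phi(x)$. Choose $r>0$ such that $\phi(u)>\phi(z)$ whenever $\|u-y\|\le2r$ and $\|z-x\|\le2r$. For large $k$ we have $\|x^k-x\|\le r$ and $\|y^{k,n}-y\|\le2r$ for all $n$. In particular, each $v^{k,n}$ is a unit vector.

The subgradient inequality at $y^{k,n-1}$, tested at $x^k-rv^{k,n}$, gives $\langle v^{k,n},y^{k,n-1}-x^k\rangle<-r$. Expanding $\|y^{k,n}-x^k\|^2$ and summing over $n$, we find that $\tilde h^k:=y^{k,\ell_k}-x^k$ satisfies
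$$\|\tilde h^k\|^2\le\|h^k\|^2-2r\beta_k+\beta_k^2.$$
By (2.1), $\|h^{k+1}\|^2\le\|\tilde h^k\|^2+\kappa(\lambda_k)\|h^{k+1}-\tilde h^k\|^2$. Since $\|\tilde h^k-h^k\|\le\beta_k$ and $h^{k+1}-h^k\to0$,
$$\|h^{k+1}-\tilde h^k\|^2=\|h^{k+1}-h^k\|^2+o(\beta_k).$$
The numbers $\kappa(\lambda_k)$ are bounded, so (3.1) follows. ∎

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, if (2.3) holds for infinitely many $k$, then $\phi(y)\le\phi(x)$. The same is true of (2.2) provided that all $\lambda_k\le1+1/M$.*

**Proof.** Expanding the squares shows that (2.3) is equivalent to
$$\|h^{k+1}\|^2-\|h^k\|^2\ge\|y^{k+1}-y^k\|^2+\|x^{k+1}-x^k\|^2.$$
The right-hand side is at least $\frac12\|h^{k+1}-h^k\|^2$, while $\kappa(\lambda_k)\le\frac12$. This contradicts (3.1). For the second assertion, use $\kappa(\lambda_k)\le0$. ∎

The next theorem shows that, above $1+1/M$, the coefficient $\kappa(\lambda)$ cannot be lowered. Its case $\kappa'=0$ shows that the original alternative and the sufficiency of (2.2) both fail there.

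**Theorem 3.3.** *Let $1+1/M<\lambda<2$ and $0\le\kappa'<\kappa(\lambda)$. There exist pairwise disjoint closed convex sets $C_1,\dots,C_M$, a convex Lipschitz function $\phi$ and positive summable step-sizes with the following property. With $T_k=P_{C_M}\cdots P_{C_1}$, $\lambda_k=\lambda$, $\ell_k=1$ and $x^0=y^0$, both algorithms converge strongly to fixed points, $\phi(y)>\phi(x)$, and*
$$\|h^{k+1}\|^2>\|h^k\|^2+\kappa'\|h^{k+1}-h^k\|^2.\tag{3.2}$$
*Inequality (3.2) can be made to hold*

*(i) for infinitely many $k$, with planes in $\mathbb R^4$;*

*(ii) for every $k$, with sets in $\ell^2$.*

**Proof.** By Remark 2.7, it suffices to use sets containing the origin, in $\mathbb R^3$ and in $\ell^2$, respectively. We take $x^0=y^0=0$, so that $x^k=0$ and $h^k=y^k$. Strong limits are fixed points by continuity.

*(i)* By (2.4), fix a small $\vartheta>0$ such that $\zeta:=\zeta(\vartheta)$ satisfies
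$$|\zeta|^2-1>\kappa'|\zeta-1|^2.\tag{3.3}$$
Let $C_j:=L(j\vartheta)\times\mathbb R$. The relaxed string acts on $\mathbb C\times\mathbb R$ as $(u,t)\mapsto(Au,t)$, where $A$ is real-linear and $A1=\zeta$. The eigenvalues of $A$ are $1-\lambda$ and $1-\lambda+\lambda\cos^{M-1}\vartheta\cos((M-1)\vartheta)$. So, for small $\vartheta$, $A$ is invertible and $\|A^k\|$ decays geometrically.

For a small $\delta>0$, let $v:=(\delta A^{-1}1,s)$ be a unit vector with $s>0$, and put $\phi:=|\langle v,\cdot\rangle-1/8|$. Let $\beta_0:=1$. For $k\ge1$, let $\beta_k:=1/(10k)$ if $k$ is a power of $2$, and $\beta_k:=2^{-k}/10$ otherwise. Then $\sum_{k\ge1}\beta_k\le0.3$.

The first perturbation direction is $v$. As long as the later ones are $-v$, the iterates $y^k=(u^k,t^k)$, $k\ge1$, satisfy
$$u^1=\delta,\qquad u^{k+1}=Au^k-\delta\beta_k,\qquad t^k=s\Big(1-\sum_{1\le j<k}\beta_j\Big).$$
Hence $\langle v,y^k\rangle\ge0.7-O(\delta^2)\ge1/2$, uniformly in $k$. By induction, all later directions are indeed $-v$. Thus $y^k$ converges and $\phi(y)\ge3/8>\phi(0)$.

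Now let $k$ run through the powers of $2$. Then $u^k$ and $\beta_{k+1}$ are exponentially small in $k$, so
$$u^{k+1}=-\delta\beta_k(1+o(1)),\qquad u^{k+2}=-\delta\beta_k(\zeta+o(1)),\qquad t^{k+2}-t^{k+1}=o(\beta_k^2).$$
By (3.3), inequality (3.2) holds at the index $k+1$ for all large such $k$.

*(ii)* Let $e_0,e_1,\dots$ be an orthonormal basis and $E_k:=\mathrm{span}\{e_0,\dots,e_k\}$. Starting from $u^0:=e_0$ and $n^0:=e_1$, we construct points $u^k\in E_k$, unit vectors $n^k\in E_{k+1}\setminus E_k$ orthogonal to $u^k$, and small angles $\vartheta_k\in(0,2^{-k})$.

At stage $k$, identify the plane spanned by $u^k$ and $n^k$ isometrically with $\mathbb C$, so that $u^k>0$ and $n^k=i$. Put $z_0^k:=u^k$ and, for $1\le j\le M$,
$$z_j^k:=\|u^k\|\cos^j\vartheta_k\,e^{ij\vartheta_k},\qquad\nu_j^k:=ie^{ij\vartheta_k},\qquad u^{k+1}:=\|u^k\|\zeta(\vartheta_k).$$
Then $z_j^k$ is the projection of $z_{j-1}^k$ onto the half-space $\{\langle\nu_j^k,\cdot\rangle\ge0\}$. Since $\lambda>1$, we have $M\vartheta_k<\arg\zeta(\vartheta_k)<\pi/2$ for small $\vartheta_k$. So $\langle\nu_j^k,u^{k+1}\rangle>0$, and $z_j^k$ is a combination of $u^k$ and $u^{k+1}$ with positive coefficients.

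The induction hypothesis is that all points constructed so far have a positive $e_0$-coordinate, and that
$$\langle\nu_j^l,u^k\rangle>0,\qquad\langle n^k,z_j^l\rangle>0\qquad(l<k,\ 1\le j\le M).$$
As $\vartheta_k\to0$, the points $z_j^k$ and $u^{k+1}$ tend to $u^k$, and $\nu_j^k\to n^k$. We may therefore choose $\vartheta_k$ so that $\zeta(\vartheta_k)$ satisfies (3.3), the new points have a positive $e_0$-coordinate, and
$$\langle\nu_j^l,z_j^k\rangle>0,\qquad\langle\nu_j^k,z_j^l\rangle>0,\qquad\langle\nu_j^l,u^{k+1}\rangle>0\qquad(l<k).$$
Since $u^{k+1}\in E_{k+1}\setminus E_k$, some vector $e_0+te_{k+1}+e_{k+2}$ is orthogonal to $u^{k+1}$. Let $n^{k+1}$ be its normalization. It has a positive inner product with $u^k$ and with each $z_j^l$, $l<k$, because these points lie in $E_k$. It then also has a positive inner product with each $z_j^k$. This completes the induction.

Let $C_j:=\{u\mid\langle\nu_j^k,u\rangle\ge0\text{ for all }k\}$. This closed convex cone contains every $z_j^k$, so $P_{C_j}z_{j-1}^k=z_j^k$. Consequently, the relaxed string maps $su^k$ to $su^{k+1}$ for each $s>0$. Since $\sum_k|\zeta(\vartheta_k)-1|<\infty$, the sequence $\{u^k\}$ converges strongly.

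Put $\phi(u):=\max\{\|u\|,\frac12-\langle e_0,u\rangle\}$ and $\beta_0:=1$. Then $y^1=u^1$, $\|y^1\|>1$, and (3.2) holds for $k=0$ because $\kappa'<1$. Suppose that $y^k=s_ku^k$ with $s_k>0$ and $\|y^k\|>1$. Then $\phi=\|\cdot\|$ near $y^k$, so for $\beta_k\in(0,2^{-k})$,
$$y^{k+1}=(1-\beta_k/\|y^k\|)\,s_ku^{k+1}.$$
By (3.3), a sufficiently small $\beta_k$ gives (3.2), and in particular $\|y^{k+1}\|>1$. The numbers $s_k$ decrease, so $y^k$ converges strongly, and $\phi(y)\ge1>\phi(0)$. ∎

## 4 The range of convergence and perturbation resilience

We need three auxiliary results. The first one supplies the multipliers. For an integer $N\ge4$ and $\theta\in[0,2\pi]$, put
$$c:=\cos\frac\pi N,\qquad\psi:=\frac{\pi-\theta}N,\qquad w:=\Big(2\sin\frac\theta2\Big)^{2/N},$$
$$F_p(\theta):=(1-e^{i\theta})^{2/N}\cos^p\psi=w\,e^{-i\psi}\cos^p\psi.$$

**Lemma 4.1.** *(i) If $p$ is even and $0\le p\le2N-4$, then $F_p$ is a multiplier.*

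*(ii) If $N\ge25$, $p=N-2$ and $0<\rho\le2.5/N$, then $F_p/(1+\rho e^{i\theta})$ is a multiplier.*

**Proof.** Let $G:=F_p/(1+\rho e^{i\theta})$, with $\rho=0$ in case (i). This function vanishes at $0$ and $2\pi$. It extends meromorphically to the strip $0<\mathrm{Re}\,\theta<2\pi$, continuously up to its boundary, and $G(2\pi-\bar\theta)=\overline{G(\theta)}$. In particular, its Fourier coefficients are real. Its only pole is $\pi+i\log\rho$, in case (ii).

For $y>0$, let $\chi(y):=\arctan(\tan\frac\pi N\tanh\frac yN)$. This function increases and is less than $\pi/N$. The arguments of $G(iy)$ and $G(-iy)$ are $p\chi(y)$ and $-2\pi/N-p\chi(y)$. Moving the path of integration to the vertical sides of the upper or the lower half-strip gives
$$G[-n]=-\frac1\pi\int_0^\infty|G(iy)|\sin(p\chi(y))\,e^{-ny}\,dy,\tag{4.1}$$
$$G[n]=(-\rho)^nQ-\frac1\pi\int_0^\infty|G(-iy)|\sin\Big(\frac{2\pi}N+p\chi(y)\Big)e^{-ny}\,dy.\tag{4.2}$$
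The residue term is absent in case (i). In case (ii), $Q=(1+1/\rho)^{2/N}\cosh^p(N^{-1}\log\rho)$. As $|\mathrm{Im}\,\theta|\to\infty$, the exponential growth rate of $G$ is less than $2$ in case (i) and less than $1$ in case (ii). So the formulas hold for $n\ge2$ and for $n\ge1$, respectively.

*(i)* The arguments of the two sines are nondecreasing and lie in $[0,2\pi)$. So each integrand is nonnegative, or changes sign once, from plus to minus, at some $y_0$. In the latter case, the integral for $n\ge2$ is at least $e^{-(n-2)y_0}$ times the integral for $n=2$. It therefore suffices to show that $F_p[l]\le0$ for $l=\pm1,\pm2$.

Put $\xi:=\pi-\theta=N\psi$, $g:=\cos^p\psi$, $u:=\cos^2(\xi/2)$ and $\tau:=2/N$. Then $F_p[l]=I_l(g)$, where $I_l$ is the linear functional
$$I_l(g):=\frac{(-1)^l}\pi\int_0^\pi w\,g\cos\big((l-1/N)\xi\big)\,d\xi.$$
The binomial series of $F_0$ and of $uF_0=-\frac14e^{-i\theta}(1-e^{i\theta})^{2+\tau}$ give
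$$I_{\pm1}(1)\le0,\quad I_{-2}(1)=I_{-2}(u)=0,\quad I_2(1)=-\frac{\tau(1-\tau)}2,\quad I_2(u)=\frac{\tau(1+\tau)(2+\tau)}{24}.$$

For $l=\pm1$, the cosine changes sign exactly once on $(0,\pi)$, say at $\xi_0$. Since $g$ is nonincreasing, $I_l(g)\le g(\xi_0)I_l(1)\le0$.

Next we show that $g$ is a concave function of $u$. For $p>0$ we have $dg/du=\frac{2p}N\cos^{p-1}\psi\,\sin\psi/\sin N\psi$. The logarithmic derivative of this expression with respect to $\psi$ is
$$\cot\psi-N\cot N\psi-(p-1)\tan\psi.$$
Write $1-t\cot t=\sum_{r\ge1}c_rt^{2r}$ for $|t|<\pi$, where all $c_r>0$. Then
$$\psi(\cot\psi-N\cot N\psi)=\sum_rc_r(N^{2r}-1)\psi^{2r}\ge\frac{N^2-1}3\sum_rc_r(4^r-1)\psi^{2r}=\frac{N^2-1}3\,\psi\tan\psi.$$
Since $(N^2-1)/3\ge2N-5\ge p-1$, the slope $dg/du$ increases with $\psi$. Hence it decreases with $u$, as claimed.

For $l=\pm2$, the cosine changes sign on $(0,\pi)$ exactly at $\xi_1:=\pi/(2|l-1/N|)$ and at $3\xi_1$. Let $A+Bu$ agree with $g$ at these two points, so that $B\ge0$. By concavity, the product of $g-A-Bu$ and the cosine is nonpositive. Hence
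$$I_l(g)\le AI_l(1)+BI_l(u).\tag{4.3}$$
This settles $l=-2$.

Let $l=2$ and $N\ge5$. Since $\tau\le2/5$, we have $I_2(1)+2I_2(u)\le0$. By (4.3), it suffices to show that $B\le2A$, which is equivalent to
$$\frac{g(\xi_1)}{g(3\xi_1)}\le\frac{2+\cos\xi_1}{2+\cos3\xi_1},\qquad\xi_1=\frac{N\pi}{4N-2}.$$
The left-hand side equals $(2\cos\frac\pi{2N-1}-1)^{-p}$. Since $2\cos t-1\ge1-t^2$, it is at most
$$\exp\frac{(2N-4)\pi^2}{(2N-1)^2-\pi^2},$$
which decreases in $N$. For $N=5$ this bound is below $2.31$, while the right-hand side exceeds $2.33$. For $N\ge6$ the bound is below $2.04$, while the right-hand side exceeds $2.05$ because $\pi/4<\xi_1\le3\pi/11$.

Finally, let $l=2$ and $N=4$. Then $g=((1+\sqrt u)/2)^{p/2}$. The identity $2\sqrt u\,F_0=(1-e^{i\theta})(1-e^{-i\theta})^{1/2}$ gives $I_2(\sqrt u)=0$. So $I_2(g)$ equals $-1/8$, $-1/16$ and $-3/256$ for $p=0,2,4$.

*(ii)* Both sines are now nonnegative, so only (4.2) with even $n$ needs attention. Restrict its integral to the interval $1.1\le e^y\le4$. There $\rho\le e^{-y}$, so it suffices to show that the restricted integral term dominates the residue term for $n=2$.

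On this interval, $(e^y-1)^{2/N}\ge0.83$, $|\cos\psi|^p\ge c^N\ge0.8$ and $1+\rho e^y\le1.4$. The argument of the sine lies in $[2\pi/N,\pi/2]$, so the sine is at least $1.97\pi/N$. The integral of $e^{-2y}$ exceeds $0.38$. Multiplying these bounds, we see that the integral term, including the factor $1/\pi$, exceeds $0.35/N$.

On the other hand, $\rho^2Q$ increases with $\rho$, and $\cosh t\le e^{t^2/2}$. Therefore
$$\rho^2Q\le\frac{6.25}{N^2}(1+0.4N)^{2/N}\exp\frac{\log^2(0.4N)}{2N}\le\frac{6.25\cdot1.22\cdot1.12}{25N}<\frac{0.35}N,$$
because the last two factors of the middle expression decrease for $N\ge25$. ∎

The second lemma combines these multipliers along a string. Put
$$D(\theta):=|1-e^{i\theta}|,\qquad\mu_\lambda(\theta):=1+(e^{i\theta}-1)/\lambda.$$

**Lemma 4.2.** *For each $M\ge2$ there exist multipliers $m_1,\dots,m_M$, continuous $2\pi$-periodic functions $a$ (complex) and $b\ge0$, and $\sigma\in(1,2]$ such that:*

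*(i) For all $\theta$ and all vectors $z_0,\dots,z_M$ of a complex Hilbert space,*
$$\sum_{j=1}^M\mathrm{Re}\,\big(m_j\langle z_{j-1}-z_j,z_j\rangle\big)\le b\|z_0\|^2-\mathrm{Re}\,\big(a\langle z_M,z_0\rangle\big).$$

*(ii) $|a-a(0)|\le KD^{\sigma-1}$ for some constant $K$.*

*(iii) For each $\lambda\in(0,\Lambda_M)$ there is $\delta>0$ with $W_\lambda:=\mathrm{Re}(a\mu_\lambda)-b\ge\delta D^\sigma$.*

**Proof.** Write $\Lambda:=\Lambda_M$. In addition to (i) and (ii), we verify the following property.

(∗) $W_\Lambda>0$ on $(0,2\pi)\setminus\{\pi\}$, the ratio $W_\Lambda/D^\sigma$ has positive limits at $0$ and $2\pi$, and $W_\Lambda(\pi)=0<b(\pi)$.

This implies (iii). Indeed, with $s:=\Lambda/\lambda>1$,
$$W_\lambda=sW_\Lambda+(s-1)(b-\mathrm{Re}\,a).$$
Taking all $z_j$ equal in (i) gives $b\ge\mathrm{Re}\,a$. At $\pi$ this inequality is strict, because $\mu_\Lambda(\pi)<0$ and (∗) force $\mathrm{Re}\,a(\pi)<0$.

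*The case $M\ge3$.* Let $N:=M+1$. The map $(u_0,\dots,u_M)\mapsto(u_1,\dots,u_M,-u_0)$ is unitary, and its $N$-th power is $-Id$. Its eigenvalues thus have real parts at most $c$, whence
$$\sum_{j=1}^M\mathrm{Re}\langle u_{j-1},u_j\rangle-\mathrm{Re}\langle u_M,u_0\rangle\le c\sum_{j=0}^M\|u_j\|^2.$$
Substitute $u_j:=q^jz_j$, where $q:=c^{-1}e^{i\psi}\cos\psi$. Since $c|q|^2=\mathrm{Re}\,q$, we obtain
$$\sum_{j=1}^M|q|^{2j-2}\,\mathrm{Re}\,\big(\bar q\langle z_{j-1}-z_j,z_j\rangle\big)\le c\|z_0\|^2+\mathrm{Re}\,\big(q^M\langle z_M,z_0\rangle\big).$$
Multiply by $w/|q|$ and use $e^{iN\psi}=-e^{-i\theta}$. This gives (i) with
$$m_j=c^{2-2j}F_{2j-2},\qquad a=c^{2-N}e^{-i\theta}F_{N-2},\qquad b=cw/|q|.\tag{4.4}$$
The $m_j$ are multipliers by Lemma 4.1(i), and (ii) holds with $\sigma:=1+2/N$.

With $\rho:=\Lambda-1$, we compute
$$W_\Lambda=\frac{w\,(H(\psi)-\Lambda c^N)}{\Lambda c^M|q|},\qquad H(\psi):=\cos^M\psi\,(\cos\psi-\rho\cos M\psi).$$
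The function $H$ is even, and the definition of $\Lambda$ gives $H(0)=H(\pi/N)=\Lambda c^N$. Moreover,
$$H'(\psi)=\cos^{M-1}\psi\,\sin2\psi\,\Big(\rho M\frac{\sin N\psi}{\sin2\psi}-\frac N2\Big).$$
The last factor strictly decreases on $(0,\pi/N]$, since $t\cot t$ decreases on $(0,\pi)$. Hence $H>\Lambda c^N$ on $(0,\pi/N)$, and $H'(\pi/N)<0$. This proves (∗).

*The case $M=2$.* Here $\mu:=\mu_\Lambda=(7+9e^{i\theta})/16$. Take
$$m_1:=2-e^{i\theta},\qquad m_2:=\tfrac14(26-17e^{i\theta}-5e^{-i\theta}),\qquad R_j:=\mathrm{Re}\,m_j\ge1.$$
Then $E:=4R_1R_2-|m_2|^2=3\cos^4(\theta/2)\ge0$. The maximum over $z_1$ of the left-hand side of (i) is
$$\frac1{4R_1}\Big(|m_1|^2\|z_0\|^2+2\,\mathrm{Re}\,\big(\bar m_1\bar m_2\langle z_2,z_0\rangle\big)-E\|z_2\|^2\Big).$$
Adding $E\|z_2-\mu z_0\|^2/(4R_1)$ gives (i) with
$$a=\frac{E\bar\mu-\bar m_1\bar m_2}{2R_1},\qquad b=\frac{|m_1|^2+E|\mu|^2}{4R_1}.$$
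Expansion yields
$$4R_1W_\Lambda=4R_1R_2|\mu|^2-|m_1+\bar m_2\mu|^2=\frac{(355-189\cos\theta)\sin^2\theta}{512}.$$
So (ii) and (∗) hold with $\sigma:=2$. ∎

The third lemma takes the place of Fejér monotonicity. We consider two cases:

- **(S)** $T$ is a string-averaging operator of length $M\ge2$, and $0<\lambda<\Lambda_M$.
- **(C)** $T$ is a single string of length $M\ge25$, and $0<\lambda<\Lambda_{M-1}$.

**Lemma 4.3.** *Assume (S) or (C). There is $K=K(M,\lambda)$ such that, for each $z\in\mathrm{Fix}\,T$, every sequence $x^{k+1}=T_\lambda x^k+e^k$ with $\sum_k\|e^k\|<\infty$ satisfies*
$$\sup_{k\ge0}\|x^k-z\|+\Big(\sum_{k\ge0}\|x^{k+1}-x^k\|^2\Big)^{1/2}\le K\Big(\|x^0-z\|+\sum_{k\ge0}\|e^k\|\Big).$$

**Proof.** Below, $K$ denotes various constants that depend only on $M$ and $\lambda$.

*Step 1: removing the inconsistency.* Put $z_{t,0}:=z$ and $z_{t,j}:=U_{t,j}z_{t,j-1}$. If $U_{t,j}$ is the proximal mapping of $f$, then $u\mapsto U_{t,j}(z_{t,j-1}+u)-z_{t,j}$ is the proximal mapping of $f(z_{t,j}+\cdot)-\langle z_{t,j-1}-z_{t,j},\cdot\rangle$, and it fixes $0$. Since $\sum_t\omega(t)z_{t,M}=z$, these new input operators produce the operator $T(z+\cdot)-z$. So we may assume that $z=0$ and that all input operators fix $0$.

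*Step 2: a frequency inequality.* Let $\gamma\in[0,1)$, and let $x,e\in\ell^2(\mathbb Z,\mathcal H)$ satisfy
$$x^{k+1}=(1-\lambda)x^k+\lambda\gamma Tx^k+e^k.\tag{4.5}$$
Then $\gamma\widehat{Tx}=\mu_\lambda\hat x-\hat e/\lambda$.

In case (S), apply Lemma 4.2(i) to the transforms of the sequences $\{U_{t,j}\cdots U_{t,1}x^k\}_k$, $0\le j\le M$. Integrate, use Lemma 2.9, and average over $t$. The result is
$$\int\mathrm{Re}\,\big(a\langle\widehat{Tx},\hat x\rangle\big)\le\int b\|\hat x\|^2.\tag{4.6}$$
In this case put $g:=0$.

In case (C) we may assume that $\lambda>1$, since otherwise (S) applies. Write $T=UT'$, where $U$ is the last input operator. Take $a,b,\sigma$ from (4.4) for the length $M-1$, so that $N=M$. Then (4.6) holds for $T'$. Also,
$$\lambda-1<\Lambda_{N-1}-1=\tanh\Big(\frac N2\log\frac1c\Big)\le\frac N4\tan^2\frac\pi N<\frac{2.5}N.$$
By Lemma 4.1(ii), the function
$$m:=\frac a{\bar\mu_\lambda}=\frac{\lambda c^{2-N}F_{N-2}}{1+(\lambda-1)e^{i\theta}}$$
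is a multiplier, and $|m|\le KD^{\sigma-1}$. Put $g^k:=T'x^k-Tx^k$. Lemma 2.9 for $U$ gives
$$0\le\int\mathrm{Re}\,\big(m\langle\hat g,\gamma\widehat{Tx}\rangle\big)=\int\mathrm{Re}\,\big(a\langle\hat g,\hat x\rangle\big)-\lambda^{-1}\int\mathrm{Re}\,\big(m\langle\hat g,\hat e\rangle\big).$$
Hence (4.6) holds for $T$ with the additional term $K\int D^{\sigma-1}\|\hat g\|\|\hat e\|$ on the right.

In both cases, multiply the inequality for $T$ by $\gamma$ and substitute for $\gamma\widehat{Tx}$. Using $\gamma b\le b$ and Lemma 4.2(ii) and (iii), we obtain
$$J^2:=\int D^\sigma\|\hat x\|^2\le K\sum_k\|e^k\|\|x^k\|+K\int D^{\sigma-1}(\|\hat x\|+\|\hat g\|)\|\hat e\|.\tag{4.7}$$

*Step 3: two a priori bounds.* The point $g^k$ is the image of $x^k$ under a fixed nonexpansive map that vanishes at $0$. So $\|g\|_2\le\|x\|_2$. The binomial series in $\cos\theta$ shows that $D^\sigma=(2-2\cos\theta)^{\sigma/2}$ is an even multiplier vanishing at $0$. By (2.5), $J^2$ is therefore a nonnegative combination of the sums $\sum_k\|x^{k+l}-x^k\|^2$. Hence $\int D^\sigma\|\hat g\|^2\le J^2$. We also have
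$$\Delta^2:=\sum_k\|x^{k+1}-x^k\|^2=\int D^2\|\hat x\|^2\le2J^2.$$

Since $\langle Tu,u\rangle\le\|u\|^2$, recurrence (4.5) implies
$$\|x^{k+1}\|^2-\|x^k\|^2+2\lambda(1-\gamma)\|x^k\|^2\le\|x^{k+1}-x^k\|^2+2\|e^k\|\|x^k\|.\tag{4.8}$$
By (4.7), $J^2\le K\|e\|_2\|x\|_2$. Summing (4.8) over $\mathbb Z$ thus gives, for some $K_1=K_1(M,\lambda)\ge1$,
$$\|x\|_2\le\frac{K_1}{1-\gamma}\|e\|_2.\tag{4.9}$$

Now suppose that $\eta:=\sum_k\|e^k\|<\infty$, and let $X:=\sup_k\|x^k\|$. Partial sums of (4.8) give $X^2\le\Delta^2+2\eta X$, so $X\le\Delta+2\eta$. We have $\|\hat e\|\le\eta$, and $\int D^{\sigma-2}<\infty$ because $\sigma>1$. Thus (4.7) and the Cauchy–Schwarz inequality give $J^2\le K\eta(X+J)\le K\eta(\eta+J)$. Consequently,
$$X+\Delta\le K\eta,\tag{4.10}$$
with $K$ independent of $\gamma$.

*Step 4: continuation.* Call $\gamma$ *good* if, for each $e\in\ell^2$ supported in $k\ge-1$, the solution of (4.5) that vanishes for $k<0$ belongs to $\ell^2$. The value $0$ is good because $|1-\lambda|<1$.

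Let $\gamma$ be good, let $0\le\gamma'-\gamma\le(1-\gamma)/(4K_1)$, and let $x$ be the solution for $\gamma'$ and $e$. Up to any index $L$, it coincides with the solution for $\gamma$ whose errors are $e^k+\lambda(\gamma'-\gamma)Tx^k$ for $k<L$ and $0$ afterwards. By (4.9), the number $s_L:=(\sum_{k\le L}\|x^k\|^2)^{1/2}$ satisfies
$$s_L\le\frac{K_1}{1-\gamma}\|e\|_2+\frac{s_L}2.$$
So $\gamma'$ is good. Repeating this argument shows that every $\gamma\in[0,1)$ is good.

Finally, apply (4.10) to the given errors, supplemented by $e^{-1}:=x^0$. Each iterate depends continuously on $\gamma$, so letting $\gamma\to1$ and using Fatou's lemma completes the proof. ∎

Recall that $T$ is *approximately shrinking* if $Tu^k-u^k\to0$ implies $d(u^k,\mathrm{Fix}\,T)\to0$ for every bounded sequence $\{u^k\}$.

**Theorem 4.4.** *Assume (S) or (C), and let $\mathrm{Fix}\,T\ne\emptyset$. If $\sum_k\|p^k\|<\infty$, then every sequence $y^{k+1}=T_\lambda(y^k+p^k)$ converges weakly to a point of $\mathrm{Fix}\,T$. The convergence is strong if $T$ is approximately shrinking. In particular, these conclusions hold for Algorithms 2.3 and 2.4 with $T_k=T$ and $\lambda_k=\lambda$.*

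**Proof.** The errors $e^k:=y^{k+1}-T_\lambda y^k$ satisfy $\|e^k\|\le3\|p^k\|$. By Lemma 4.3, $\{y^k\}$ is bounded and $\sum_k\|y^{k+1}-y^k\|^2<\infty$. Hence $Ty^k-y^k\to0$. For each $z\in\mathrm{Fix}\,T$ we have, as in (4.8),
$$\|y^{k+1}-z\|^2\le\|y^k-z\|^2+\|y^{k+1}-y^k\|^2+2\|e^k\|\|y^k-z\|.$$
The last two terms are summable, so $\|y^k-z\|$ converges. Since $T$ is nonexpansive, the demiclosedness principle places all weak cluster points in $\mathrm{Fix}\,T$. Opial's lemma then gives weak convergence (see [3] for both facts).

If $T$ is approximately shrinking, then $d(y^k,\mathrm{Fix}\,T)\to0$. Lemma 4.3, applied from the index $k$ on, gives
$$\sup_{l\ge k}\|y^l-y^k\|\le2K\Big(d(y^k,\mathrm{Fix}\,T)+\sum_{l\ge k}\|e^l\|\Big)\longrightarrow0.$$
So $\{y^k\}$ is a Cauchy sequence. ∎

The following example shows that both bounds are exact, and that neither the fixed strings nor the proximal inputs can be dispensed with.

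**Example 4.5** (Sharpness). We use the notation of Example 2.6 and start from $x^0:=1$. The origin is a common fixed point of all output operators, and Remark 2.7 makes (a)–(c) inconsistent.

(a) Let $\vartheta:=\pi/(M+1)$, and let $T$ be the mean of $P_{L(M\vartheta)}\cdots P_{L(\vartheta)}$ and $P_{L(-M\vartheta)}\cdots P_{L(-\vartheta)}$. Then $T1=-\cos^{M+1}\vartheta$, so $x^k=(1-2\lambda/\Lambda_M)^k$. This sequence diverges for every $\lambda\ge\Lambda_M$.

(b) Let $\vartheta:=\pi/M$ and $T:=P_{L(M\vartheta)}\cdots P_{L(\vartheta)}$. Then $T1=-\cos^M\vartheta$, so $x^k=(1-2\lambda/\Lambda_{M-1})^k$. This sequence diverges for every $\lambda\ge\Lambda_{M-1}$.

(c) Let $\lambda>1+1/M$. By (2.4), choose $\vartheta$ such that $\zeta:=\zeta(\vartheta)$ satisfies $|\zeta|>1$. Alternate between the string with lines $L(j\vartheta)$ and the string with lines $L(\arg\zeta-j\vartheta)$, $j=1,\dots,M$. This periodic control is admissible in the sense of [1, Definition 2.16]. The iterate is multiplied alternately by $\zeta$ and $\bar\zeta$, so $x^{2k}=|\zeta|^{2k}\to\infty$.

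(d) Multiplication by $e^{i\vartheta}\cos\vartheta$ is firmly nonexpansive on $\mathbb C$. The relaxed string of $M$ copies of it is multiplication by $\zeta(\vartheta)$. So for general firmly nonexpansive inputs, the bound $1+1/M$ cannot be exceeded even with one fixed string.

We close with the consequences for choosing $\lambda$. Since $\cos^N(\pi/N)\le e^{-\pi^2/(2N)}<1-2/N$ for $N\ge3$, the interval $(1+1/M,\Lambda_M)$ is nonempty for every $M\ge2$. For a fixed string-averaging operator with a fixed point, any constant $\lambda$ in this interval keeps both the basic and the superiorized algorithm weakly convergent. We make no claim that it is faster. In this interval, a growing distance between the two runs no longer certifies a superior limit. For strongly convergent runs, condition (2.3) and the alternative in Theorem 3.1 remain available for that purpose.
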